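# Beyond Paying for Participation: The Exact Approximability of Incentive Design in Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated unlearning (FU), a server pays the remaining clients to help rebuild a model after a deletion. When their data are heterogeneous, each client also uses its participation to pull the model toward its own distribution. Shao et al. modeled this interaction as a Stackelberg game. We determine how well its payments can be computed when participation costs are proportional to data size.

With a budget, it is NP-hard to distinguish instances where the budget removes almost all of the unlearning error from instances where any fixed multiple of it removes almost none. For error plus payments, the exact approximation threshold is $1+(\lambda_v+\lambda_s)/(4\lambda_q)$. Here the three parameters weight unlearning effectiveness, global stability and client performance, so equal weights give $3/2$.

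The obstruction is that the server cannot reward a client for holding data back. Once it may also pay for abstention, the problem is convex at each participation volume and has a fully polynomial approximation scheme. In large federations, these two prices per client are asymptotically as good as arbitrary nonnegative contracts.

## 1 Introduction

Federated unlearning removes the influence of departing clients from a jointly trained model [1]. Many FU methods need further work from the clients who stay. These clients bear a cost and care mainly about accuracy on their own data, so those who volunteer need not represent the remaining population.

Shao, Lin, Zhang, Yang and Luo [2] proposed to correct this with personalized payments. In their game, the server posts a price per unit of participation, clients choose how much data to supply, and the unlearned model is fitted to the resulting mixture. Heterogeneity causes two problems for the server:

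1. *Missing participants.* A client that is already well served gains little by contributing and has to be paid.
2. *Uninvited participants.* A client that is poorly served contributes all of its data for free, even if the server wants less.

Prices for participation address the first problem directly. They address the second only by moving the model toward that client or by recruiting counterweights. The algorithm of [2] linearizes the resulting nonconvex problem, and its error bound depends on the distance from the linearization point. This leaves a basic question.

***RQ1:** How close to the globally optimal payments can an efficient algorithm get?*

We answer it exactly. The lower bound is driven by uninvited participants, which suggests a second question.

***RQ2:** Is there an equally simple payment rule that can be optimized efficiently and competes with all other contracts?*

Our contributions are as follows.

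- *We find the price of every participation profile.* The least payment that sustains a profile has a closed form. Participation prices can sustain it only if an additional combinatorial condition holds (Section 4).
- *We show that budgeted payment design resists approximation.* It is NP-hard to do noticeably better than paying nothing, even when the budget suffices for nearly perfect unlearning and may be exceeded by any constant factor. This holds for clients of equal size and equal cost (Theorem 5.1).
- *We determine the exact approximation threshold for error plus payments.* Every ratio above $1+(\lambda_v+\lambda_s)/(4\lambda_q)$ is achievable in polynomial time, and every ratio below it is NP-hard (Theorem 5.2).
- *We remove the obstruction by paying for abstention.* With a second nonnegative price per client, both problems have fully polynomial approximation schemes, with a small budget overrun in the budgeted case (Theorem 5.4). With $N$ clients of equal size, arbitrary contracts save only $O(1/N)$ more (Theorem 5.6).

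The proofs are in Appendices A–F.

## 2 Related Work & Preliminaries

### 2.1 Related Work

Incentive mechanisms for FU have addressed the selection of remaining clients [3] and contracts with withdrawal penalties [4]. Nguyen and Pham [5] show experimentally that using only some retained clients can work well. We build on the game of [2]. We know of no earlier hardness result or global approximation guarantee for its server problem.

The closest complexity results concern other games. Procaccia, Shao and Shapira [6] prove NP-hardness and a logarithmic approximation for sample allocation among heterogeneous agents, with a planner who can dictate contributions. Balcan, Pozzi and Sharma [7] prove hardness of optimal subsidies in maintenance and cost-sharing games. In our setting, a planner who could dictate contributions would minimize the error by least squares. The hardness comes entirely from incentives.

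The client game resembles political models in which costly participation pulls a policy toward one's ideal point [8, 9]. Monderer and Tennenholtz [10] showed that the cost of implementing a profile by arbitrary nonnegative payments is the sum of the players' regrets. Our price formula is the counterpart for per-unit prices, and it is a rescaled gap function [11].

We also borrow several tools. The concave potential below is closely related to the dual of support vector data description [12]. One algorithm uses Maurey's sampling argument, as in [13], and a greedy step similar to that of [14]. Encoding two-prover games by bilinear objectives goes back to work such as [15].

### 2.2 Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ be the remaining clients. Client $i$ has $n_i$ samples, weight $\alpha_i=n_i/\sum_jn_j$, and kernel mean embedding $\mu_i$ in a Hilbert space. Write $\mu_{\mathcal N}=\sum_i\alpha_i\mu_i$, and let $\mu_{\mathcal O}$ be the embedding of the population before deletion. Put
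$$D=\max_{i,j}\|\mu_i-\mu_j\|,\qquad \sigma^2=\sum_i\alpha_i\|\mu_i-\mu_{\mathcal N}\|^2 .$$
We assume $D>0$.

Following [2], a model trained on a mixture with embedding $m$ is assessed by three quantities:

- unlearning effectiveness, $\|m-\mu_{\mathcal N}\|^2$;
- global stability, $\|m-\mu_{\mathcal O}\|^2$;
- the loss of client $i$, $\|m-\mu_i\|^2$.

For mean estimation under squared loss, these are exactly the excess risks. Our lower bounds therefore also apply to the game defined by true losses.

We use two standard computational facts. Convex quadratic programs can be solved exactly in polynomial time [16]. An efficiently evaluable convex Lipschitz function can be minimized over a rational polytope to accuracy $\zeta$, in time polynomial in the input size, $\log(1/\zeta)$ and the logarithm of the Lipschitz constant [17].

A *Label Cover* instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$ with a map $\pi_{ab}:[L']\to[L]$ on each edge. Labels $j(a)$ and $\ell(b)$ satisfy edge $ab$ if $\pi_{ab}(j(a))=\ell(b)$.

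**Theorem 2.1 (Label Cover [18, 19, 20]).** *For every $\eta>0$ there are $L,L'$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than an $\eta$ fraction.*

## 3 System Model and Problem Formulation

### 3.1 Utilities and Strategies of Players

Client $i$ chooses a participation level $x_i\in[0,1]$. We work with the masses $y_i=\alpha_ix_i$, so a *profile* is a point of $Y=\prod_i[0,\alpha_i]$. Client $i$ is *full* if $y_i=\alpha_i$. The *volume* and the *model* of a profile $y\neq0$ are
$$s(y)=\sum_iy_i,\qquad m(y)=\frac1{s(y)}\sum_iy_i\mu_i .$$

**Client's decision problem.** As in the experiments of [2], full participation costs $c_i=\gamma\alpha_i$ for a common $\gamma>0$. Given prices $p_i,q_i\ge0$, client $i$ maximizes
$$p_ix_i+q_i(1-x_i)-c_ix_i-\lambda_q\|m(y)-\mu_i\|^2 .$$
The game of [2] has $q=0$, and we call these *participation prices*. We call general pairs $(p,q)$ *two-sided prices*. In neither case is a client ever charged.

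If $y=0$, no model is produced and each client incurs a fixed positive loss. This profile is not an equilibrium under any prices, and we exclude it as an outcome.

**Server's decision problem.** The server's *error* is
$$U(m)=\lambda_v\|m-\mu_{\mathcal N}\|^2+\lambda_s\|m-\mu_{\mathcal O}\|^2 .$$
The weights $\lambda_v,\lambda_s,\lambda_q$ are fixed positive rationals. We choose the unit of money so that $\lambda_q=1/2$. In this unit, $U(m)=K\|m-\tau\|^2+U_{\min}$, where $K=\lambda_v+\lambda_s$, $\tau=(\lambda_v\mu_{\mathcal N}+\lambda_s\mu_{\mathcal O})/K$ and $U_{\min}\ge0$. Define
$$\rho=1+\frac{\lambda_v+\lambda_s}{4\lambda_q}=1+\frac K2 .$$

### 3.2 Two-Stage Decision Framework

The server chooses prices and proposes a pure Nash equilibrium of the resulting client game. Both of the following objectives appear in [2].

- **Budgeted problem:** minimize the error subject to total payment at most $B$.
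- **Total-cost problem:** minimize the error plus the total payment.

The input consists of $\gamma$, the rational inner products of the embeddings, and the sample counts in unary. An algorithm returns prices together with the error and payment of its proposed equilibrium, to any requested precision.

## 4 Quantifying the Cost of Steering

We first eliminate the prices. For a profile $y\ne0$, put
$$d_i(y)=\|m(y)-\mu_i\|^2,\qquad g_i(y)=d_i(y)-\gamma s(y).$$
We omit the argument $y$ when it is clear. Without payments, client $i$ wants to contribute more exactly when $g_i>0$. Call $y$ *saturated* if every client with $g_i>0$ is full.

**Lemma 4.1 (Price of a Profile).** *Among two-sided prices that make $y\neq0$ an equilibrium, the least total payment is*
$$G(y)=\frac1s\sum_i\big[y_i(-g_i)_++(\alpha_i-y_i)(g_i)_+\big]=\frac1s\max_{z\in Y}\langle g,z-y\rangle. \tag{1}$$
*It is attained by setting $p_i=\alpha_i(-g_i)_+/s$ when $y_i>0$, setting $q_i=\alpha_i(g_i)_+/s$ when $y_i<\alpha_i$, and leaving all other prices at zero.*

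*Participation prices can make $y$ an equilibrium if and only if $y$ is saturated. The least payment is then also $G(y)$.*

Thus both kinds of prices lead to the total cost $J(y)=U(m(y))+G(y)$. They differ only in the saturation constraint.

**Lemma 4.2 (Hidden Convexity).** *Write $y=sw$ with $w$ in the probability simplex, so that $m=\sum_iw_i\mu_i$. Then*
$$G=\gamma s-\sum_iw_i\|\mu_i\|^2+\|m\|^2+\sum_i\alpha_i\Big(\frac{\|m-\mu_i\|^2}{s}-\gamma\Big)_+ . \tag{2}$$
*This function is jointly convex in $(w,s)$ for $s>0$.*

*Remark.* The constraints $sw_i\le\alpha_i$ are not jointly convex, but they are linear once $s$ is fixed. With two-sided prices, only a search over one scalar remains.

**Lemma 4.3 (Cost of Moving the Model).** *The game without payments has an equilibrium $y^0$. Let $s_0,m_0,g^0$ be its values of $s,m,g$. For every $y\ne0$,*
$$sG(y)=\underbrace{\max_{z\in Y}\langle g,z-y^0\rangle}_{T_1}+\underbrace{(s+s_0)\|m-m_0\|^2+\gamma(s-s_0)^2}_{T_2}+\underbrace{\langle g^0,y^0-y\rangle}_{T_3}, \tag{3}$$
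*and all three terms are nonnegative. In particular, all unpaid equilibria have the same $s_0$ and $m_0$. These can be computed to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.*

Let $U_0=U(m_0)$ be the error of paying nothing. For $c>0$, the triangle and Cauchy–Schwarz inequalities give
$$\|m_0-\tau\|^2\le\Big(\frac1K+\frac1c\Big)\big(K\|m-\tau\|^2+c\|m-m_0\|^2\big).$$
Consequently,
$$G(y)\ge c\|m-m_0\|^2\quad\Longrightarrow\quad U_0\le(1+K/c)\,J(y). \tag{4}$$

*Remark.* By (3), we may take $c=1+s_0/s$. Paying nothing is therefore always a $(1+K)$-approximation. It is nearly a $\rho$-approximation unless the optimum substantially increases the volume.

## 5 Optimal Payments in FU

### 5.1 Paying for Participation

**Theorem 5.1 (Hardness of the Budgeted Problem).** *Fix $\varepsilon\in(0,1)$. Given an instance with $U_0>0$ and a budget $B>0$, it is NP-hard to distinguish the following cases.*

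1. *There are participation prices under which an equilibrium exists, and every equilibrium has payment at most $B$ and error at most $\varepsilon U_0$.*
2. *Under all participation prices, every equilibrium with payment at most $B/\varepsilon$ has error at least $(1-\varepsilon)U_0$.*

*This holds even when all remaining clients have the same size and cost, and their embeddings are label histograms.*

*Remark.* Both cases concern every equilibrium, so the hardness does not depend on how equilibria are selected. Unless P = NP, no polynomial-time algorithm can guarantee any fixed fraction of the optimal error reduction. In particular, the local guarantee in [2] cannot be made global.

The reduction uses groups of clients whose joint withdrawal would improve the model. Once the model improves, however, some member of each group insists on full participation. The server must offset that member's pull with other clients. The insisting members encode a labeling, and enough counterweights are available only if the labeling is good.

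**Theorem 5.2 (Exact Threshold for the Total-Cost Problem).** *Consider participation prices. For every fixed $\varepsilon>0$, the total-cost problem has a polynomial-time $(\rho+\varepsilon)$-approximation. Approximating it within any fixed ratio in $[1,\rho)$ is NP-hard, even under the restrictions of Theorem 5.1.*

The algorithm returns the better of paying nothing and the best profile in the following list.

**Lemma 5.3 (Additive Approximation).** *There is an absolute constant $C$ with the following property. For rational $0<\eta\le1/100$, one can compute a list of rational saturated profiles in time $N^{O(1/\eta^2)}$ times a polynomial in the input size. For every saturated $y^*$, with volume $s^*$ and model $m^*$, some listed $y$ satisfies*
$$\|m(y)-m^*\|\le C\eta\sqrt{\gamma s^*},\qquad G(y)\le G(y^*)+C\eta\gamma s^* .$$

*Remark.* The listed profiles are exact equilibria under the prices of Lemma 4.1. The error is measured against the clients' total training cost $\gamma s^*$ and is independent of the dimension and of $D$. If the optimum substantially increases the volume, then (3) makes its payment comparable to $\gamma s^*$, and the additive guarantee becomes multiplicative.

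### 5.2 Paying for Abstention

We now allow $q\ne0$. Write $\alpha_{\min}=\min_i\alpha_i$.

**Theorem 5.4 (Global Optimization with Two-Sided Prices).** *Let $\varepsilon,\zeta\in(0,1)$. In time polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$, one can compute rational two-sided prices and an exact equilibrium with either of the following guarantees.*

1. *The total cost is at most $(1+\varepsilon)J^*+\zeta$, where $J^*$ is the two-sided optimum.*
2. *The payment is at most $(1+\varepsilon)B+\zeta$, and the error $U$ satisfies $U_0-U\ge(1-\varepsilon)(U_0-U^*)-\zeta$, where $U^*$ is the two-sided optimum for budget $B$.*

> **Algorithm 1: Two-sided payment optimization**
>
> 1. Compute $s_0$ and set $\theta=\varepsilon\alpha_{\min}/4$.
> 2. Form the volumes $s_0$ and $s_0\pm(1-\theta)^j$ for $0\le j\le j_{\max}$, clipped to $[\alpha_{\min}/2,1]$. Solve the convex problem at each fixed volume.
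> 3. Solve one more convex problem, in $(w,s)$, on the region $s\le\alpha_{\min}$.
> 4. Return the best profile found, with the prices of Lemma 4.1.

The cutoff $j_{\max}$ and the numerical precision are specified in Appendix E. Abstention payments also change what a budget can achieve, regardless of computation.

**Proposition 5.5 (Value of Abstention).** *For every $\varepsilon\in(0,1)$, there is an instance in case 2 of Theorem 5.1 where two-sided prices sustain error at most $\varepsilon U_0$ with payment at most $B$.*

Further enrichment of the payment rule brings little. A *contract* gives each client an arbitrary nonnegative payment that may depend on the entire profile.

**Theorem 5.6 (Comparison with All Contracts).** *Suppose that a contract makes $y\ne0$ a pure equilibrium with total payment $T$. Let $W=T+\gamma+D^2$ and $a=\max_i\alpha_i$. If $a\le\sigma^2/(6W)$, then two-sided prices sustain the same profile with payment*
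$$G(y)\le T+\frac{9aW^2}{\sigma^2}.$$

*Remark.* For equal sizes and fixed $T,\gamma,D,\sigma$, the excess is $O(1/N)$.

*Remark.* If the server cannot select the equilibrium, it can apply the device of [10] to the output $y$ of Algorithm 1. It pays client $i$ only for playing $y_i$. The amount is that client's regret in the unpaid game against the others' actual actions, plus $\zeta/N$. This makes $y_i$ strictly dominant. By concavity, the regret at $y$ is at most the $i$th term of (1), so the total payment is at most $G(y)+\zeta$.

## 6 Conclusion

For the FU game with proportional costs, participation prices have approximation threshold exactly $\rho$, and their budgeted version admits no constant-factor guarantee on error reduction. Adding a price for abstention makes both problems efficiently approximable to any accuracy, and is asymptotically optimal among nonnegative contracts.

Our results assume, as [2] does, that the server knows the embeddings and costs. The lower bounds carry over to arbitrary costs $c_i$, but we have not determined the exact threshold in that generality.

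## A Proofs for Lemmas 4.1–4.3

**Lemma 4.1.** If client $i$ changes its mass by $\xi>-s$, then $m-\mu_i$ is multiplied by $s/(s+\xi)$. Up to a constant, its utility is
$$\Big(\frac{p_i-q_i}{\alpha_i}-\gamma\Big)\xi-\frac{d_is^2}{2(s+\xi)^2}. \tag{5}$$
This is concave in $\xi$, with derivative $(p_i-q_i)/\alpha_i+g_i/s$ at zero. A sole participant has $d_i=0$, and for it the deviation $\xi=-s$ is worse than the limit $\xi\downarrow-s$.

Hence $y$ is an equilibrium exactly when this derivative is nonnegative for all $i$ with $y_i>0$ and nonpositive for all $i$ with $y_i<\alpha_i$. Since $p,q\ge0$, each price must be at least its stated value. The stated prices satisfy the conditions and cost (1). They have $q=0$ exactly when $y$ is saturated. ∎

**Lemma 4.2.** By (1),
$$G=-\frac1s\sum_iy_ig_i+\frac1s\sum_i\alpha_i(g_i)_+ .$$
Substituting $\sum_iw_id_i=\sum_iw_i\|\mu_i\|^2-\|m\|^2$ gives (2). Convexity follows because $m$ is linear in $w$ and $(v,s)\mapsto\|v\|^2/s$ is convex. ∎

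**Lemma 4.3.** Define
$$P(y)=\min_v\sum_iy_i\|v-\mu_i\|^2-\frac\gamma2s(y)^2 .$$
This is concave and Lipschitz on $Y$, and the inner minimum is attained at $v=m(y)$. For nonzero $y,y'$, the variance decomposition gives
$$P(y')=P(y)+\langle g,y'-y\rangle-s'\|m'-m\|^2-\frac\gamma2(s'-s)^2. \tag{6}$$
Thus $\nabla P=g$. Adding (6) to the same identity with $y,y'$ exchanged yields
$$\langle g-g',y'-y\rangle=(s+s')\|m-m'\|^2+\gamma(s-s')^2. \tag{7}$$

Since $D>0$, we have $P(t\alpha)>0$ for small $t>0$. A maximizer $y^0$ of $P$ is therefore nonzero. Its optimality condition says that $G(y^0)=0$, so it is an unpaid equilibrium and $T_3\ge0$. Taking $z=y^0$ shows that $T_1\ge0$. Identity (3) follows from (1) and (7).

Any saturated profile either has a full client or has all clients within $\sqrt{\gamma s}$ of $m$. Hence its volume satisfies
$$s\ge s_{\min}:=\min\{\alpha_{\min},D^2/(4\gamma)\}. \tag{8}$$
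In particular, $s_0\ge s_{\min}$. By (6),
$$P(y^0)-P(y)\ge s\|m-m_0\|^2+\frac\gamma2(s-s_0)^2 .$$
Approximate maximization of $P$ therefore computes $s_0$ and $m_0$ in the claimed time. ∎

## B Proofs for Theorem 5.1 and Proposition 5.5

We use unnormalized weights and $\gamma=1$. Dividing the weights by their sum and multiplying $\gamma$ by that sum leaves the game unchanged. Lemma 4.1 and identities (3) and (7) do not use normalization.

### B.1 Construction

Fix a rational $\vartheta\ge1$ and an integer $1/\eta\ge\max\{100,\vartheta\}$. Take an instance from Theorem 2.1 with $|\mathcal A|=n$, $|\mathcal B|=n'$ and left degree $k$. Set
$$N_0=nL'+n+n'L,\quad \beta=\frac{\eta^2}{3N_0},\quad h=\frac{\beta^2}n,\quad h'=\frac{\beta^2}{n'},\quad \delta=\beta^3 .$$
Take orthonormal vectors $e$, $e_0$, $f_a$ for $a\in\mathcal A$, and $e_{b\ell}$ for $b\in\mathcal B$ and $\ell\in[L]$. Define
$$\bar e_{b\ell}=e_{b\ell}-\frac1L\sum_{\ell'}e_{b\ell'},\qquad u_{b\ell}=\bar e_{b\ell}+\frac\beta Le .$$
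Then $\|u_{b\ell}\|\le1$ and $\sum_\ell u_{b\ell}=\beta e$.

There are $N_0$ *gadget clients*, each with a vector $v_i$ and a capacity.

| Client | Vector $v_i$ | Capacity |
|---|---|---|
| label $(b,\ell)$ | $-u_{b\ell}$ | $\beta^2$ |
| proposal $(a,j)$ | $f_a+\frac1k\sum_{b\sim a}u_{b,\pi_{ab}(j)}$ | $h$ |
| quota $a$ | $-f_a$ | $h$ |

Let $\omega_i=2/(1+\|v_i\|^2)\in[2/3,2]$. Label clients have $\omega_i\ge1$. The embedding of a gadget client is the unit vector
$$\mu_i=\omega_iv_i+(\omega_i-1)e_0,$$
and its weight is its capacity divided by $\omega_i$. Its *load* $z_i=\omega_iy_i$ therefore ranges from zero to its capacity.

We add four more clients:

- two *poles*, of weight 1 each, at $\pm e_0$;
- an *anchor* of weight $n'\delta/2$ at $2e$;
- a *ballast* of weight 1, at the point $\nu$ that makes $\mu_{\mathcal N}=\vartheta\delta e$.

The gadget clients and the anchor have total weight at most $2N_0\beta^2\le\beta$. Hence $\|\nu\|\le4\vartheta\delta+2\beta\le1/2$. Give the removed client the embedding $\mu_{\mathcal N}$, so that
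$$U(m)=K\|m-\vartheta\delta e\|^2 .$$

For a labeling $\ell(\cdot)$ of $\mathcal B$, let $\psi=e+\beta\sum_b\bar e_{b,\ell(b)}$. Let $\phi_{aj}$ be the fraction of edges at $a$ that are satisfied when $a$ gets label $j$. Direct calculation gives
$$\langle u_{b\ell},\psi\rangle=\beta\,\mathbf 1[\ell=\ell(b)],\qquad \langle v_{aj},\psi\rangle=\beta\phi_{aj}, \tag{9}$$
and
$$\|\psi-e\|^2=\|\psi\|^2-1=\beta^2n'(1-1/L).$$

### B.2 Completing a profile

Suppose gadget loads are given such that $M=\sum_iz_iv_i+n'\delta e$ has norm at most $\delta$. Make the anchor full and the ballast absent. Let $s\in[1,1+\delta^2]$ solve $s=1+\|M\|^2/s^2$. Choose the two pole masses so that the volume is $s$ and the $e_0$ coordinate of the model vanishes. These masses lie in $[1/4,3/4]$, because the other participants have total mass at most $\beta$.

The completed profile has $m=M/s$ and $s=1+\|m\|^2$. Thus $g=0$ at the poles, $g>0$ at the anchor and $g<0$ at the ballast. None of these four clients needs payment. For gadget clients,
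$$g_i=-2\omega_i\langle v_i,m\rangle. \tag{10}$$

First make all label clients full and all other gadget clients absent. Then $M=0$, so the completion is an unpaid equilibrium $y^0$ with $m_0=0$ and $s_0=1$.

### B.3 Completeness

**Claim 1.** *If all edges can be satisfied, then some participation prices admit an equilibrium, and all their equilibria have payment at most $2\delta^2$ and satisfy $\|m-\delta e\|\le\eta\delta$.*

Take a satisfying labeling $j(\cdot),\ell(\cdot)$, and put $\kappa=\delta/\|\psi\|^2$. Assign loads as follows:

- Fill all quota clients, the proposals $(a,j(a))$ and the label clients $(b,\ell(b))$.
- Leave the other proposals absent.
- Put each other label client below capacity by $h'-\beta\kappa$.

The last amount lies in $[0,\beta^2]$, because $\beta^2n'\le1$. By biregularity, the proposals and quotas contribute $h'\sum_bu_{b,\ell(b)}$ to $M$. Therefore
$$
\begin{aligned}
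M&=\sum_b\Big[h'u_{b,\ell(b)}+(h'-\beta\kappa)\big(\beta e-u_{b,\ell(b)}\big)\Big]\\
&=\big(\delta-\kappa(\|\psi\|^2-1)\big)e+\kappa(\psi-e)=\kappa\psi .
\end{aligned}
$$
This is the projection of $\delta e$ onto the line through $\psi$. So $\|M\|\le\delta$ and $\|M-\delta e\|\le\delta\|\psi-e\|\le\eta\delta/3$. Let $y$ be the completion.

By (9) and (10), the only gadget clients with $g_i>0$ are the labels $(b,\ell(b))$, which are full. So $y$ is saturated. Under Lemma 4.1, only the $n$ chosen proposals receive positive prices. They are full, and so
$$\sum_ip_i=G(y)=\frac{2nh\beta\kappa}{s^2}\le2\delta^2 .$$
Every profile costs at most $2\delta^2$ under these prices.

Let $y'$ be another equilibrium, and put $\bar p_i=p_i/\alpha_i$. The equilibrium conditions give $\langle g+s\bar p,y'-y\rangle\le0$ and $\langle g'+s'\bar p,y-y'\rangle\le0$. Adding them and using (7),
$$(s+s')\|m-m'\|^2+(s-s')^2\le|s-s'|\,|\langle\bar p,y'-y\rangle|\le2\delta^2|s-s'| .$$
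Since $s\ge1$, this implies $\|m-m'\|\le\delta^2$. Also $\|m-M\|\le\delta^3$. Thus $\|m'-\delta e\|\le\delta^2+\delta^3+\eta\delta/3\le\eta\delta$. ∎

### B.4 Soundness

**Claim 2.** *If no labeling satisfies more than an $\eta$ fraction of the edges, then every saturated $y$ with $G(y)\le\delta^2/\eta$ has $\langle m,e\rangle\le8\eta\delta$.*

*Step 1: consequences of a small payment.* The term $T_2$ in (3) gives $\|m\|\le\delta/\eta$ and $(s-1)^2\le s/2$. Hence $s\in[1/2,2]$, and $T_1,T_3\le2\delta^2/\eta$. Both $T_1$ and $T_3$ are sums of nonnegative contributions from individual clients.

The poles have masses in $[1/4,3/4]$ at $y^0$. Writing $g_\pm$ for their values of $g$ at $y$, the bound on $T_1$ gives
$$|g_\pm|\le8\delta^2/\eta .$$
The ballast has $g^0\le-3/4$ and is absent at $y^0$. The bound on $T_3$ therefore gives $\|y_{\rm bal}\nu\|\le4\delta^2/(3\eta)\le\eta\delta$. It follows that
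$$\Xi:=\sum_{i\ne{\rm bal}}y_i\mu_i=sm-y_{\rm bal}\nu$$
has norm at most $3\delta/\eta$.

*Step 2: extracting a labeling.* Let $t=\langle m,e\rangle$. We may assume $t>\eta\delta$. Since $\sum_\ell u_{b\ell}=\beta e$, each $b$ has a label $\ell(b)$ with $\langle u_{b,\ell(b)},m\rangle\ge\beta t/L$. For every gadget client,
$$g_i=\frac{\omega_i}2g_++\Big(1-\frac{\omega_i}2\Big)g_--2\omega_i\langle v_i,m\rangle .$$
For $i=(b,\ell(b))$, this is at least $2\beta\eta\delta/L-8\delta^2/\eta$. That quantity is positive because $\beta^2<\eta^2/(4L)$. By saturation, all the clients $(b,\ell(b))$ are full.

*Step 3: bounding the progress.* The $f_a$ coordinate of $\Xi$ gives
$$\sum_jz_{aj}\le h+3\delta/\eta\le2h .$$
Form $\psi$ from the labeling of Step 2. By (9), the label clients contribute exactly $-n'\delta$ to $\langle\Xi,\psi\rangle$. The anchor contributes at most $n'\delta$, and the poles and quotas contribute zero. Hence
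$$\langle\Xi,\psi\rangle\le\beta\sum_{a,j}z_{aj}\phi_{aj}\le2\beta h\sum_a\max_j\phi_{aj}\le2\beta hn\eta=2\eta\delta .$$
Also $\|\Xi\|\,\|\psi-e\|\le3\beta\sqrt{n'}\,\delta/\eta\le\eta\delta$. Adding the ballast's contribution gives $st\le4\eta\delta$, so $t\le8\eta\delta$. ∎

### B.5 Proof of Theorem 5.1

Take $\vartheta=1$, $B=2\delta^2$ and $\eta\le\varepsilon/16$. Then $U_0=K\delta^2$. Claim 1 gives error at most $\eta^2U_0$. Since $B/\varepsilon\le\delta^2/\eta$, Claim 2 and Lemma 4.1 give error at least $(1-8\eta)^2U_0\ge(1-\varepsilon)U_0$.

All weights have a common denominator of polynomial magnitude, and their sum is at most 4. We can therefore split the clients into polynomially many copies of equal weight. Merging copies preserves saturation, $m$, $s$ and $G$, so Claim 2 still holds. Claim 1 still holds when all copies of client $i$ receive the same price $\bar p_i$ per unit of mass.

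Finally, the embeddings lie in some $\mathbb R^d$ and have norm at most 2. The map
$$\mu\mapsto\frac1{2d}\mathbf 1+\frac1{4d}(\mu,-\mu)$$
sends them to probability vectors on $2d$ labels. These are the mean embeddings for the kernel that tests equality of labels. The map multiplies squared distances by $1/(8d^2)$. Scaling $\gamma$, $B$ and the prices by the same factor preserves the game. ∎

### B.6 Proof of Proposition 5.5

Use the same parameters and a Label Cover instance satisfying the hypothesis of Claim 2. Leave all proposals and quotas absent, and put every label client below capacity by $h'$. Then $M=\delta e$, and the completion has $m=\delta e/s$. Its error is at most $\delta^4U_0\le\varepsilon U_0$.

By (10), only the label clients need payment, and they are paid for abstention. The total is
$$G=\frac1s\,n'Lh'\cdot\frac{2\beta\delta}{Ls}=\frac{2\delta^2}{s^2}\le B .\qquad∎$$

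## C Proof for Lemma 5.3

Put the profile in which every client is full on the list. Now fix any other saturated $y^*$, and let $r=\gamma s^*$. We describe a sequence of guesses, all of which the algorithm enumerates. Constants in $O(\cdot)$ are absolute.

*Step 1: guess the volume and the model.* By (8), a geometric grid of polynomial size contains some $\hat s\in[s^*,(1+\eta)s^*]$. Guess a client $j$ that is not full, and the set
$$I=\{i:\|\mu_i-\mu_j\|\le2\sqrt r\}.$$
There are at most $N^2$ choices of $(j,I)$. Every client that is not full lies within $\sqrt r$ of $m^*$ and hence belongs to $I$. With $F=\sum_{i\notin I}\alpha_i(\mu_i-\mu_j)$, we have
$$m^*=\mu_j+\frac F{s^*}+\sum_{i\in I}\frac{y_i^*}{s^*}(\mu_i-\mu_j).$$

The last sum is a convex combination of the vectors $\mu_i-\mu_j$ for $i\in I$, with any leftover weight assigned to $j$. These vectors have norm at most $2\sqrt r$. The average of $\lceil\eta^{-2}\rceil$ independent samples from this combination has mean squared error at most $4\eta^2r$. So some such average $A$ is within $2\eta\sqrt r$ of the sum. Guess it, and set $\hat m=\mu_j+F/\hat s+A$. Since $\|F\|/s^*\le3\sqrt r$,
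$$\|\hat m-m^*\|\le5\eta\sqrt r .$$

*Step 2: solve a quadratic program.* Define
$$\Pi(y;m,s)=\sum_iy_i\big(\gamma-\|m-\mu_i\|^2/s\big)_+ .$$
For saturated $y$, we have $G(y)=\Pi(y;m(y),s(y))$.

Each coefficient of $\Pi$ lies in $[0,\gamma]$. Where it is positive, its derivatives in $m$ and $s$ have size at most $2\sqrt{\gamma/s}$ and $\gamma/s$. At volumes comparable to $s^*$, each of the following therefore changes $\Pi$ by $O(\eta r)$:

- moving $m$ by $O(\eta\sqrt r)$;
- moving $s$ by $O(\eta s^*)$;
- moving $y$ by $O(\eta s^*)$ in $\ell_1$.

Guess the least multiple $b$ of $\eta\gamma\hat s$ that is at least $\Pi(y^*;\hat m,\hat s)$. There are $O(1/\eta)$ choices, and $b\le G(y^*)+O(\eta r)$. Minimize $\|\sum_iy_i(\mu_i-\hat m)\|^2$ over $y\in Y$, subject to the linear constraints
$$\frac{\hat s}{1+\eta}\le s(y)\le\hat s,\qquad \Pi(y;\hat m,\hat s)\le b,$$
$$y_i=\alpha_i\quad\text{whenever }\|\hat m-\mu_i\|^2>(1+5\eta)^2\gamma\hat s .$$
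Since $y^*$ is feasible, an optimizer $\tilde y$ satisfies $\|m(\tilde y)-\hat m\|\le5\eta(1+\eta)\sqrt r$. Write $\tilde s=s(\tilde y)$. Every client that is not full in $\tilde y$ then has
$$d_i(\tilde y)\le(1+10.05\eta)^2(1+\eta)\gamma\tilde s\le(1+23\eta)\gamma\tilde s. \tag{11}$$

*Step 3: restore exact saturation.* Start at $\tilde y$. While some client that is not full has $g_i>0$, increase its mass by $\xi=\min\{\eta\tilde s,\alpha_i-y_i\}$. By (6), one such step changes $P$ by
$$\frac{\xi s}{s+\xi}d_i-\gamma s\xi-\frac\gamma2\xi^2\ \ge\ -\frac32\gamma\xi^2 ,$$
where we used $d_i>\gamma s$.

Let $\Delta$ be the total mass added so far. Summing over the steps gives the lower bound below, and (6) with (11) gives the upper bound:
$$-\frac32\gamma\eta\tilde s\Delta\ \le\ P(y)-P(\tilde y)\ \le\ 23\gamma\eta\tilde s\Delta-\frac\gamma2\Delta^2 .$$
Hence $\Delta\le49\eta\tilde s$ at all times. Each step either adds $\eta\tilde s$ or fills a client, so the process reaches a rational saturated profile $y$ within $N+49$ steps. Add $y$ to the list. Guesses that give an infeasible program or require more steps are discarded.

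By (11), all added mass lies within $O(\sqrt r)$ of $m(\tilde y)$. The repair therefore moves the model by $O(\eta\sqrt r)$. Thus $\|m(y)-m^*\|=O(\eta\sqrt r)$. The estimates on $\Pi$ give $G(y)\le b+O(\eta r)\le G(y^*)+O(\eta r)$. ∎

## D Proof for Theorem 5.2

**Lower bound.** Use Appendix B with $\vartheta=1+2/K$. Under Claim 1, the optimum is at most
$$\big[K(2/K+\eta)^2+2\big]\delta^2 .$$
Under Claim 2, it is at least
$$\min\{1/\eta,\ K(\vartheta-8\eta)^2\}\,\delta^2 .$$
As $\eta\to0$, the ratio tends to $K\vartheta^2/(2\vartheta)=1+K/2=\rho$. The transformations in B.5 preserve this ratio.

**Upper bound.** We may assume that $\varepsilon\le1/5$ is rational. By (8), the saturated profiles form a compact set. Let $y^*$ minimize $J$ on it, and write $G^*=G(y^*)$ and $J^*=J(y^*)$.

Apply Lemma 5.3 with $\eta=\varepsilon^3$, and let $J_1$ be the best listed value. Compute an estimate $\tilde U$ of $U_0$ within $\zeta=\varepsilon^3\gamma s_{\min}$. Return the best listed profile if $J_1\le\tilde U-\zeta$, and return zero prices otherwise. The resulting cost is at most $\min\{U_0,J_1+2\zeta\}$.

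*Case 1: $s_0\ge(1-\varepsilon)s^*$.* Identity (3) gives $G^*\ge(2-\varepsilon)\|m^*-m_0\|^2$. By (4),
$$U_0\le\Big(1+\frac K{2-\varepsilon}\Big)J^* .$$

*Case 2: $s_0<(1-\varepsilon)s^*$.* Identity (3) gives $G^*\ge\varepsilon^2\gamma s^*$. Some listed $y$ therefore has
$$G(y)\le(1+C\varepsilon)G^*,\qquad \|m(y)-m^*\|\le C\varepsilon^2\sqrt{G^*}.$$
Since $\sqrt U$ is $\sqrt K$-Lipschitz, $J_1\le(1+O(\varepsilon))J^*$. Also $\zeta\le\varepsilon J^*$.

In both cases the ratio is at most $\rho+O(\varepsilon)$, with a constant depending only on $K$. Rescaling $\varepsilon$ finishes the proof. ∎

## E Proof for Theorem 5.4

*Step 1: small volumes.* By (2), $G\ge\sigma^2/s-\gamma-D^2$. A profile with payment at most $B$ therefore has
$$s\ge s_{\rm low}:=\frac{\sigma^2}{B+\gamma+D^2}.$$
For the total-cost problem, use $B=U(\mu_{\mathcal N})+\gamma$, which bounds the total cost of full participation. Each problem thus has an optimizer $y^*$, whose associated quantities we mark with a star.

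On the region $s_{\rm low}\le s\le\alpha_{\min}$, the constraints $sw_i\le\alpha_i$ hold automatically. By Lemma 4.2, one convex program covers this region. We may therefore assume $s^*\ge\alpha_{\min}$.

*Step 2: move toward the unpaid equilibrium.* Let $0\le t\le\theta=\varepsilon\alpha_{\min}/4$, and put $y=(1-t)y^*+ty^0$. Its volume satisfies $s\ge\alpha_{\min}/2$, so $t/s\le\varepsilon/2$. Its model is $m=(1-t')m^*+t'm_0$, where $t'=ts_0/s\le\varepsilon/2$. Expanding the squared distances gives
$$g=(1-t')g^*+t'g^0+c\mathbf 1,$$
$$c=\frac{\gamma t(1-t)(s^*-s_0)^2}{s}-t'(1-t')\|m^*-m_0\|^2 .$$

Apply (3) to $y^*$. It gives $|c|\le(t/s)T_2\le(t/s)s^*G^*$. For every $z\in Y$, it also gives
$$\langle g^*,z-y\rangle=\langle g^*,z-y^*\rangle-t(T_2+T_3)\le s^*G^*,$$
$$\langle g^0,z-y\rangle\le\langle g^0,y^0-y\rangle=(1-t)T_3\le s^*G^* .$$
Finally, $|\langle\mathbf 1,z-y\rangle|\le1$. By (1), $sG(y)\le(1+t/s)s^*G^*$. Since $s\ge(1-t)s^*$ and $U$ is convex,
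$$G(y)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,G^*\le(1+\varepsilon)G^*,\qquad U(m)\le(1-t')U(m^*)+t'U_0. \tag{12}$$

*Step 3: reach the grid.* We have $s-s_0=(1-t)(s^*-s_0)$. If $|s^*-s_0|\ge(1-\theta)^{j_{\max}}$, then some $t\in[0,\theta]$ places $s$ on the grid of Algorithm 1. Otherwise, $s^*$ is already within $(1-\theta)^{j_{\max}}$ of the grid point $s_0$.

Moving a profile toward $0$ or toward $\alpha$ changes its volume by exactly the $\ell_1$ distance moved. On $s\ge\alpha_{\min}/2$, both $G$ and $U\circ m$ are Lipschitz, with a computable constant $\Lambda\geq1$ of polynomial bit length. Take
$$j_{\max}=\lceil\theta^{-1}\ln(16\Lambda/\zeta)\rceil,$$
and compute $s_0$ within $\zeta/(16\Lambda)$. Then some searched volume has a profile satisfying (12) up to an additive $\zeta/8$ in each bound. The number of volumes is polynomial, because $1/\alpha_{\min}\le\sum_in_i$.

*Step 4: solve the convex programs.* For the total-cost problem, minimize $J$ in each program. By (4), $U_0\le(1+K)J^*$. So (12) gives value at most $(1+(2+K)\varepsilon)J^*+\zeta$, and we rescale $\varepsilon$.

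For the budgeted problem, $U^*\le U_0$, because paying nothing is feasible. So (12) gives error at most $U^*+\varepsilon(U_0-U^*)$. In each program, bisect on an error level $\upsilon$, each time minimizing the convex function
$$\max\{G-(1+\varepsilon)B,\ U-\upsilon\}$$
to accuracy $\zeta/8$ and accepting if the value found is at most $\zeta/2$. The lowest accepted level, located within $\zeta/8$, gives the stated guarantee.

In both problems the returned profile is rational. Lemma 4.1 supplies rational prices that make it an exact equilibrium. ∎

## F Proof for Theorem 5.6

Payments after a deviation are nonnegative. Hence the equilibrium payment $R_i$ to client $i$ is at least its gain from any deviation in the unpaid game. For $u>-1/2$,
$$\frac12\Big(1-\frac1{(1+u)^2}\Big)-\frac u{1+2u}=\frac{u^2}{2(1+u)^2(1+2u)}\ge0 .$$
By (5), every feasible change $\xi>-s/2$ therefore satisfies
$$R_i\ge\frac{d_i\xi}{s+2\xi}-\gamma\xi. \tag{13}$$

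Take $\xi=\alpha_i-y_i$ and sum over $i$. This gives $\sum_i(\alpha_i-y_i)d_i\le(s+2a)(T+\gamma)$. Since $\sum_iy_id_i\le sD^2$,
$$\sigma^2\le\sum_i\alpha_id_i\le(s+2a)W .$$
The assumption on $a$ now yields $s\ge2\sigma^2/(3W)\ge4a$.

Consequently, (13) applies to every feasible change $\xi$, and
$$\frac\xi s-\frac\xi{s+2\xi}=\frac{2\xi^2}{s(s+2\xi)}\le\frac{4a\alpha_i}{s^2}.$$
Sum (13) over the changes that attain the maximum in (1). We obtain
$$G(y)-T\le\frac{4a}{s^2}\sum_i\alpha_id_i\le\frac{6aW}s\le\frac{9aW^2}{\sigma^2}.\qquad∎$$
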